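# The Washout Time of Deep Echo State Networks Can Be a Tower of Exponentials in the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background** Gallicchio and Micheli gave a necessary spectral condition and a sufficient contraction condition for the Echo State Property (ESP) of deep Echo State Networks, and argued that layering lengthens memory. Their sufficient condition forces exponential forgetting. We ask how much layering can slow forgetting between the two conditions.

**Methods** We study the washout time, the number of steps needed to bring any two trajectories within distance $\varepsilon$ under the worst common input. We compare the washout time of a stack with those of its layers taken in isolation.

**Results** If each of $L$ layers with bounded weight norms has washout time polynomial in $1/\varepsilon$, the stack has washout time at most an $(L-1)$-fold exponential of a polynomial. We prove that all $L-1$ exponentials can be needed. We construct one layer of 19 tanh units, with biases and spectral radius zero, that forgets at a polynomial rate under all real inputs. For every $\varepsilon$ below an absolute constant, a stack of $L$ copies has washout time at least the $(L-1)$-fold exponential of $1/\varepsilon$, already on binary inputs. In particular, two layers can have the ESP and forget only logarithmically.

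**Conclusions** The uniform ESP survives stacking, but polynomial forgetting does not. In the worst case, each layer costs one exponential.

**Keywords** Reservoir Computing · Deep Echo State Networks · Echo State Property · Washout Time · Lower Bounds

## 1 Introduction

An Echo State Network (ESN) computes with an untrained recurrent reservoir. Its basic requirement is the *Echo State Property* (ESP): the influence of the initial state must vanish as the input sequence grows [6, 16]. The variants of this notion are compared in [10]. In applications one discards an initial transient, called the washout, and so the speed of forgetting matters too.

Gallicchio and Micheli [5] extended the ESP to stacks of reservoirs, or deepESNs. They obtained a necessary condition in terms of the largest spectral radius of a layer, and a sufficient condition in terms of contraction coefficients. These coefficients increase along a stack of layers with equal hyper-parameters, which they interpreted as longer memory at higher levels. They also pointed out that the coefficients are only upper bounds. Their analysis was recently extended to residual deep reservoirs [11].

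Contraction conditions, including the refined ones of [2, 16], give exponential forgetting, and cascades of contracting systems are again contracting [12]. Slower forgetting occurs at criticality. Mayer proved that a tanh reservoir of norm one has the ESP and exhibited power-law forgetting [8, 9]. Chandra and Magnasco [3] described power-law responses and relaxation times in networks with unitary kernels. Beyond contraction, control theory gives conditions under which stability passes to cascades and feedback interconnections [13, 4]. Those results are expressed through general comparison functions and do not say which rates a stack of reservoirs can attain. We know of no earlier example of a finite tanh network with the uniform ESP that forgets more slowly than every power law.

In this paper we determine the worst effect of stacking layers that forget at a polynomial rate. Write

$$E_0(z)=z,\qquad E_{k+1}(z)=\exp E_k(z).$$

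A short perturbation argument bounds the washout time of $L$ such layers, with bounded weight norms, by $E_{L-1}(\varepsilon^{-O(1)})$. Our main result is that the height of this tower cannot be reduced. For $L$ copies of one explicit layer, and all $\varepsilon$ below a constant independent of $L$, the worst-case washout time satisfies

$$E_{L-1}(1/\varepsilon)\le T_L(\varepsilon)\le E_{L-1}(\varepsilon^{-16}).$$

The layer contains an amplifier that is started by erasing its own contents. It can therefore magnify an exponentially small difference received from below, while still forgetting its own initial state at a polynomial rate.

Several ingredients have known antecedents. Exponentially small perturbations become visible in slow passages through bifurcations [1], and large transients are a classical obstacle in cascades [14]. Our gate is a variant of the four-neuron multiplier of [7], and one estimate uses Thompson's metric [15].

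Section 2 fixes the model. Section 3 proves the two bounds. Section 4 shows that slow forgetting occurs along a single input sequence, and Section 5 derives a lower bound for contractive approximations. Section 6 concludes. The longer proofs are in the appendices.

## 2 Deep Echo State Networks

A deepESN with $L$ layers of $N_R$ units evolves according to

$$\mathbf x^{(i)}(t)=(1-a^{(i)})\,\mathbf x^{(i)}(t-1)+a^{(i)}\tanh\!\big(\mathbf W_{in}^{(i)}\mathbf x^{(i-1)}(t)+\boldsymbol\theta^{(i)}+\hat{\mathbf W}^{(i)}\mathbf x^{(i)}(t-1)\big). \tag{1}$$

Here $a^{(i)}\in[0,1]$, and $\mathbf x^{(0)}(t)=\mathbf u(t)$ is the external input, taken from a set $U$. Each layer has the invariant state space $X=[-1,1]^{N_R}$. As in [5], the distance between two global states is the largest Euclidean distance between corresponding layers. We write the global update as $\mathbf x(t)=F(\mathbf u(t),\mathbf x(t-1))$.

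The necessary condition of [5], formulated at the zero state for null input, is

$$\rho_g=\max_i\rho\big((1-a^{(i)})\mathbf I+a^{(i)}\hat{\mathbf W}^{(i)}\big)<1,$$

where $\rho$ denotes the spectral radius. The sufficient condition of [5] makes $F(\mathbf u,\cdot)$ a contraction with a coefficient $\kappa<1$ independent of $\mathbf u$.

**Definition 1 (Washout time)** Let $\Delta_L(t)$ be the supremum of $\|\mathbf x(t)-\mathbf x'(t)\|$ over all initial states in $X^L$ and all common input sequences in $U$. The *washout time* is

$$T_L(\varepsilon)=\min\{t\ge0:\Delta_L(t)\le\varepsilon\}.$$

The network has the *uniform ESP* if $T_L(\varepsilon)$ is finite for every $\varepsilon>0$. We write $T_i$ for the washout time of the first $i$ layers. We write $\tau_i$ for the washout time of layer $i$ *in isolation*, driven by arbitrary sequences in $U$ if $i=1$ and in $X$ if $i>1$.

Since the state space is invariant, $\Delta_L$ is non-increasing. The uniform ESP implies the ESP of [5, Definition 1], which requires convergence for each input sequence and each pair of initial states.

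Below, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $p_+=\max(p,0)$.

## 3 Analysis of the Washout Time

### 3.1 An Upper Bound for Stacks

**Lemma 1 (Cost of one additional layer)** *Let $i\ge2$ and $\|\hat{\mathbf W}^{(i)}\|,\|\mathbf W_{in}^{(i)}\|\le K$, where $K\ge2$. If $n=\tau_i(\varepsilon/2)$ is finite, then*

$$T_i(\varepsilon)\le T_{i-1}\Big(\frac{\varepsilon}{4K^n}\Big)+n .$$

*Proof* Put $\delta=\varepsilon/(4K^n)$, take $t\ge T_{i-1}(\delta)+n$, and consider two trajectories with the same external input. Their first $i-1$ layers are within $\delta$ at all times from $t-n$ on.

Start an auxiliary copy of layer $i$ from $\mathbf x'^{(i)}(t-n)$ and drive it by $\mathbf x^{(i-1)}$. At time $t$ it is within $\varepsilon/2$ of $\mathbf x^{(i)}(t)$, by the choice of $n$. The layer is $K$-Lipschitz in its state and in its input. Hence the copy is also within $\delta(K+\dots+K^n)\le\varepsilon/2$ of $\mathbf x'^{(i)}(t)$. □

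**Theorem 1 (Upper bound on the washout time)** *If every layer has the uniform ESP in isolation, so does the deepESN.*

*Suppose further that the norm bounds of Lemma 1 hold for all $i\ge2$, and that $\tau_i(\varepsilon)\le A\varepsilon^{-r}$ for all $i$ and all $\varepsilon\le1$, where $A,r\ge1$. Then*

$$T_L(\varepsilon)\le E_{L-1}(\varepsilon^{-r-1})$$

*for all $\varepsilon$ below a positive threshold depending only on $A$, $r$ and $K$.*

*Proof* The first claim follows from Lemma 1 by induction. For the second, set

$$B=3+2^rA\log K,\qquad z_L=1/\varepsilon,\qquad z_{i-1}=\exp(Bz_i^r).$$

Then $z_{i-1}\ge4z_iK^{A(2z_i)^r}$, so Lemma 1 gives $T_i(1/z_i)\le T_{i-1}(1/z_{i-1})+A(2z_i)^r$. Summing and using $z_{i-1}\ge2z_i$, we obtain $T_L(\varepsilon)\le2^{r+1}Az_1^r$.

Suppose that $1/\varepsilon\ge\max\{(r+1)B,\,2^{r+1}A\}$. Then $T_L(\varepsilon)\le z_1^{r+1}$, and $z_{i-1}^{r+1}\le\exp(z_i^{r+1})$ for every $i\ge2$. The bound follows. □

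*Remark 1* The first claim is a version of the standard principle that stability passes to cascades [13, 4]. The quantitative argument looks wasteful, since it lets a perturbation grow exponentially during the same interval in which the layer is forgetting. We now show that an exponential loss can occur at every layer.

### 3.2 A Layer that Forgets and Amplifies

Each of the following functions is an affine combination of tanh units. For $k\in\{2,8\}$, define $b_k>0$ by $\cosh^2b_k=k$, and let $\mu=\operatorname{arsinh}2$. Put

$$q_k(s)=1-\frac{\tanh(b_k+s)+\tanh(b_k-s)}{2\tanh b_k},\qquad \gamma(v)=3\big(q_2(\mu v)-q_8(\mu v)\big),$$

$$\beta(g)=60\Big(\frac{\tanh2g}{\tanh2}-\frac{\tanh g}{\tanh1}\Big),\qquad \alpha(g)=1-\frac{\tanh g}{\tanh1}-\beta(g),$$

$$\Gamma(g,p,s)=c_*\sum_{\sigma=\pm1}\sigma\Big[\tanh\frac{3+p+\sigma s}{10}-\tanh\frac{3+g+p+\sigma s}{10}\Big].$$

The constant $c_*=5/(\operatorname{sech}^2 0.3-\operatorname{sech}^2 0.4)$ is chosen so that $\partial_s\Gamma(1,0,0)=1$. The function $\Gamma$ is a gate. It transmits the signal $s$, with opening $g$ and with a gain adjusted by $p$.

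**Lemma 2 (Properties of the building blocks)**

*(a) The functions $\gamma$ and $q_2$ map $\mathbb R$ into $[0,1]$. We have $\gamma(0)=q_2(0)=0$, $\gamma(1)=1$, and $\gamma(v)>0$ for $v\ne0$. Also $q_2(s)\ge s^2/3$ for $|s|\le1$.*

*(b) We have $\alpha(0)=1$ and $\alpha(1)=\beta(0)=\beta(1)=0$. Moreover, $\beta(g)\ge12g(1-g)$ on $[0,1]$, and $\alpha\le0$ on $[1/2,1]$.*

*(c) Let $g\in[0,1]$ and $p,s\in[-1,1]$. The function $\Gamma$ is odd in $s$, concave in $s$ on $[0,1]$, and satisfies*

$$0\le\partial_s\Gamma\le g(1+p_+),\qquad|\Gamma|\le2g,\qquad 0\le\partial_p\Gamma\le\Gamma\ \text{ when }s\ge0 .$$

*(d) For $p,s\in[0,1]$, we have $\tanh\Gamma(1,p,s)\ge s(1+cp-Cs^2)$.*

See Appendix A for the proof.

The layer will implement the following recursion on $[-1,1]^2$, driven by controls $g_n\in[0,1]$ and data $d_n\ge0$:

$$\begin{aligned}p_{n+1}&=\tanh\big(\Gamma(g_n,0,p_n)+\alpha(g_n)\big),\\ y_{n+1}&=\tanh\big(\Gamma(g_n,p_n,y_n)+\beta(g_n)+d_n\big).\end{aligned}\tag{2}$$

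A step with $g_n=0$ erases the state, sets the clock $p$ to $\tanh1$, and loads the data into $y$. During a subsequent run with $g=1$, the clock decays like $n^{-1/2}$. Small values of $y$ are then amplified by a total factor of at least $\exp(c\sqrt n)$, until the nonlinearity intervenes. The term $\beta$ handles incomplete erasures: it adds a positive signal that dominates whatever passes through a nearly closed gate.

**Lemma 3 (Polynomial forgetting)** *Any two solutions of (2) with the same controls and data satisfy*

$$|p_n-p_n'|+|y_n-y_n'|\le Cn^{-1/15}\qquad(n\ge1).$$

See Appendix B for the proof.

**Lemma 4 (Retention and amplification)** *Consider a solution of (2) with $g_0=\dots=g_{n-1}=1$.*

*(a) If $p_0\ge0$ and $y_0>0$, then $y_n\ge(y_0^{-2}+Cn)^{-1/2}$.*

*(b) There is an absolute constant $\varepsilon_*\in(0,1/2]$ with the following property. Let $0<\varepsilon\le\varepsilon_*$ and $n=n(\varepsilon):=\lceil\varepsilon^{-3}\rceil$. If $p_0=\tanh1$ and $y_0\ge\exp(-3/\varepsilon)$, then $y_n>\varepsilon$.*

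See Appendix C for the proof.

**Definition 2 (The networks $\mathcal N_L$)** The layer has leaking rate $1$ and reads two real signals $v_1(t),v_2(t)$. Its 19 units form three groups.

- *Group I* has six units. At time $t$ they hold the four tanh terms of $\gamma(v_1(t))$ and the two of $q_2(v_2(t))$. Let $g(t)$ and $w(t)$ be the corresponding affine combinations of these units. Thus $g(t)=\gamma(v_1(t))$ and $w(t)=q_2(v_2(t))$ for $t\ge1$.
- *Group II* has eleven units. At time $t+1$ they hold the four tanh terms of $\Gamma(g(t),0,p(t))$, the four of $\Gamma(g(t),p(t),y(t))$, and the values $\tanh g(t)$, $\tanh2g(t)$ and $\tanh w(t)$.
- *Group III* consists of the two units $p$ and $y$. They read Groups I and II so that, for $t\ge0$,

$$\begin{aligned}p(t+2)&=\tanh\big(\Gamma(g(t),0,p(t))+\alpha(g(t))\big),\\ y(t+2)&=\tanh\big(\Gamma(g(t),p(t),y(t))+\beta(g(t))+\tanh w(t)+w(t+1)\big).\end{aligned}\tag{3}$$

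The network $\mathcal N_L$ is a stack of $L$ copies with scalar input $u$. The first layer reads $(v_1,v_2)=(u(t),0)$. Layer $i>1$ reads $(g^{(i-1)}(t),y^{(i-1)}(t))$.

Every pre-activation is affine in the current input of the layer and its previous state, so $\mathcal N_L$ has the form (1). The constant terms in $\gamma$ cancel, which makes $g$ linear in the state. All layers therefore share $\hat{\mathbf W}$ and $\boldsymbol\theta$, and all layers above the first share $\mathbf W_{in}$.

For $t\ge1$, equation (3) consists of two interleaved copies of (2), one at even times and one at odd times. Under binary input, $g^{(i)}(t)=u(t)$ in every layer.

### 3.3 The Lower Bound

Under null input, (3) gives $p^{(i)}(t)=\tanh1$ for $t\ge3$. By induction on $i$, it also gives $y^{(i)}(t)=0$ for $t\ge2i+1$. Every trajectory thus reaches the same fixed point $\mathbf x^*$ within $2L+2$ steps. At this point $g=w=y=0$ and $p=\tanh1$ in all layers.

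Fix $u_*\in(0,1)$ so small that $g_*=\gamma(u_*)$ satisfies $0<g_*<1$ and $\alpha(g_*)>0$. We compare the trajectories starting from

$$\mathbf x(0)=\mathbf x^*=F(0,\mathbf x^*),\qquad\mathbf x'(0)=F(u_*,\mathbf x^*).\tag{4}$$

Their difference is the effect of a single earlier input value.

Let $\mathsf B(n)$ be the input word consisting of one zero followed by $2n+1$ ones. For $L\ge2$ and $\varepsilon\le\varepsilon_*$, define

$$\varepsilon_L=\varepsilon,\qquad\varepsilon_{i-1}=\exp(-1/\varepsilon_i).$$

Then $\varepsilon_1\le\dots\le\varepsilon_L$ and $1/\varepsilon_1=E_{L-1}(1/\varepsilon)$. The *key* for $\varepsilon$ is the concatenation

$$\mathsf B(n(\varepsilon_2))\,\mathsf B(n(\varepsilon_3))\cdots\mathsf B(n(\varepsilon_L)).$$

**Lemma 5 (Recall of the initial state)** *There is an absolute constant $c_0>0$ such that the following holds for the trajectories (4), under any binary input with $u(t)=1$ at all even times $t\ge2$.*

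*(a) We have $y^{(i)}(t)=0$ for all $i$ and $t$, whereas $y'^{(1)}(t)\ge c_0t^{-1/2}$ for even $t\ge2$.*

*(b) Let $L\ge2$ and $\varepsilon\le\varepsilon_*$. Suppose that the key for $\varepsilon$ occupies the times $t_0,\dots,s-1$, and that $t_0+1\le c_0^2E_{L-1}(1/\varepsilon)^2$. Then $y'^{(L)}(s)>\varepsilon$.*

*Proof* (a) Group III does not read the current input, so $y^{(i)}(0)=y^{(i)}(1)=0$. We have $\beta(0)=\beta(1)=q_2(0)=0$ and $\Gamma(g,p,0)=0$. Induction on $i$ and $t$ in (3) now gives $y^{(i)}(t)=0$.

On the other trajectory, the first layer has $g=g_*$, $p=\tanh1$ and $y=w=0$ at time $0$. Therefore $p'^{(1)}(2)>0$ and $y'^{(1)}(2)=\tanh\beta(g_*)>0$. Apply Lemma 4(a) to the even times.

(b) The time $t_0$ is odd, because $u(t_0)=0$. By (a), $y'^{(1)}(t_0+1)\ge\varepsilon_1$.

Suppose that the block $\mathsf B(n(\varepsilon_i))$ starts at time $t$, and that $y'^{(i-1)}\ge\varepsilon_{i-1}$ at time $t$ or $t+1$. Since $u(t)=0$, equation (3) and Lemma 2 give $p'^{(i)}(t+2)=\tanh1$ and

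$$y'^{(i)}(t+2)\ge\tanh\tanh\frac{\varepsilon_{i-1}^2}{3}\ge\frac{\varepsilon_{i-1}^2}{6}\ge\exp(-3/\varepsilon_i).$$

Here we used $\tanh x\ge3x/4$ on $[0,1]$, and $\varepsilon_i\le1/2$.

The inputs at times $t+2,t+4,\dots,t+2n(\varepsilon_i)$ are ones. By Lemma 4(b),

$$y'^{(i)}\big(t+2n(\varepsilon_i)+2\big)>\varepsilon_i .$$

This is the first time after the block, so the argument applies successively to $i=2,\dots,L$. □

**Theorem 2 (One exponential per layer)** *There are absolute constants $A$ and $\varepsilon_0>0$ such that the following holds for every $L\ge1$ and every input set with $\{0,1\}\subseteq U\subseteq\mathbb R$.*

*(a) The network $\mathcal N_L$ has $\rho_g=0$. Under null input, all its trajectories coincide after $2L+2$ steps.*

*(b) Each layer in isolation has $\tau_i(\varepsilon)\le A\varepsilon^{-15}$ for $\varepsilon\le1$, even if arbitrary real inputs are allowed.*

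*(c) The network $\mathcal N_L$ has the uniform ESP, and for $0<\varepsilon\le\varepsilon_0$,*

$$E_{L-1}(1/\varepsilon)\le T_L(\varepsilon)\le E_{L-1}(\varepsilon^{-16}).$$

*Proof* (a) The second claim was shown above. Group I receives no recurrent connections. On Groups II and III, the recurrent matrix has the form

$$\begin{pmatrix}0&\mathbf P\\ \mathbf Q&0\end{pmatrix}.$$

The units of Group II that read $p$ or $y$ come in pairs, one pair for each bracket in $\Gamma$. The two members of a pair have equal weights from Group III and opposite weights to Group III. Hence $\mathbf Q\mathbf P=0$, and the displayed matrix has cube zero. Thus $\hat{\mathbf W}$ is nilpotent.

(b) Two copies of a layer with the same input agree on Group I from time $1$ on. Lemma 3, applied to each parity, bounds their difference on Group III by $Ct^{-1/15}$. Group II is a Lipschitz function of the other two groups one step earlier, so it obeys a bound of the same form.

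(c) The uniform ESP and the upper bound follow from (b) and Theorem 1.

For the lower bound, put $E=E_{L-1}(1/\varepsilon)\ge1/\varepsilon$. If $\varepsilon_0\le\varepsilon_*$ is small enough, then $E+3\le c_0^2E^2$ for every $L$.

For $L=1$, use the constant input $1$ and an even time $t\in[E,E+2]$. Lemma 5(a) gives $\Delta_1(t)>\varepsilon$.

For $L\ge2$, place the key at an odd time $t_0\in[E,E+2]$ and use ones elsewhere. All blocks have even length, so all zeros fall at odd times. Lemma 5 gives $\Delta_L(s)>\varepsilon$ at a time $s>E$.

In both cases $T_L(\varepsilon)>E$. □

*Remark 2* The two bounds imply $T_{L+1}(\varepsilon^{16})\ge\exp T_L(\varepsilon)$ for $\varepsilon\le\varepsilon_0$. In [5, Remark 5], the effect of adding a layer is measured by $\rho_g$, which cannot decrease. Here $\rho_g$ stays at zero, while the washout time at the fixed tolerance $\varepsilon_0$ outgrows every tower of fixed height in $L$.

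*Remark 3* Because of the biases, the null-input equilibrium is $\mathbf x^*$ rather than the origin. The Jacobian at $\mathbf x^*$ is also nilpotent, since an iterate of $F(0,\cdot)$ is constant. Linearizing at the true equilibrium therefore does not reveal the slow forgetting either.

## 4 On the Convergence along a Single Input Sequence

The input used in Theorem 2 depends on the tolerance, whereas the ESP of [5] concerns one input sequence at a time. We now show that one sequence suffices for all small tolerances and all depths $L\ge2$, and that it can be drawn at random. We write $\log_k$ for the $k$-fold iterated logarithm.

**Theorem 3 (Iterated-logarithmic forgetting)** *Let $N_1,N_2,\dots$ be independent, with $\Pr(N_j=n)=n^{-3}/\zeta(3)$ for $n\ge1$. Drive $\mathcal N_L$ by the sequence $\mathsf B(N_1)\mathsf B(N_2)\cdots$ from the two initial states (4). Almost surely, for every $L\ge2$ and all sufficiently large integers $t$,*

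$$\frac1{\log_{L-1}t}<\max_{t\le s\le10t}\|\mathbf x(s)-\mathbf x'(s)\|\le\frac1{(\log_{L-1}t)^{1/16}} .$$

*Proof* The upper bound follows from Theorem 2(c). For the lower bound, it suffices by countability to fix $L$.

For large $t$, put $\varepsilon=1/\log_{L-1}t$. Then $E_{L-1}(1/\varepsilon)=t$ and $\varepsilon_2=1/\log t$, so each block of the key has parameter at most $2\log^3t$. A given group of $L-1$ consecutive random blocks therefore spells the key with probability at least

$$\pi_t=\big(c\,(\log t)^{-9}\big)^{L-1}.$$

The blocks numbered $t+1,\dots,2t$ contain $\lfloor t/(L-1)\rfloor$ disjoint groups. The probability that none spells the key is at most $\exp(-\pi_t\lfloor t/(L-1)\rfloor)$, which is summable in $t$. By the Borel–Cantelli lemma, almost surely the key occurs among these blocks for all large $t$.

The mean block length is $2+2\zeta(2)/\zeta(3)<5$. By the strong law of large numbers, for large $t$ this occurrence occupies times $t_0,\dots,s-1$ with $t\le t_0<s\le10t$. Eventually $10t\le c_0^2t^2$, and all zeros of the input fall at odd times. Lemma 5 applies. □

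For $L=2$, this is a network of 38 tanh units with the uniform ESP whose trajectories, under a fixed input, approach each other at no polynomial rate.

## 5 Approximation by Contractive Reservoirs

One might hope that little is lost by using only networks that satisfy the sufficient condition of [5], because other networks with the ESP can be approximated by them. The next result bounds the cost of doing so for $\mathcal N_L$.

**Corollary 1 (Cost of contractivity)** *Let $\varepsilon\le\varepsilon_0$. Start $\mathcal N_L$ at $\mathbf x^*$ and take $y^{(L)}$ as its output. Consider an input-driven system with a fixed initial state, a state space of diameter $D$, contraction coefficient $\kappa<1$, and a $\Lambda$-Lipschitz readout of the state. If it reproduces this output within $\varepsilon/4$ at all times, for all input sequences in $[0,1]$, then*

$$\frac{\log(2\Lambda D/\varepsilon)}{1-\kappa}\ge E_{L-1}(1/\varepsilon).$$

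*Proof* Prefix the input used in Theorem 2(c) by either $0$ or $u_*$. By (4), the two target outputs differ by more than $\varepsilon$ after some number $s\ge E_{L-1}(1/\varepsilon)$ of further steps. The two approximating outputs then differ by more than $\varepsilon/2$. By contractivity, they differ by at most $\Lambda D\kappa^s\le\Lambda D\exp(-(1-\kappa)s)$. □

For a deepESN of any depth, $D=2\sqrt{N_R}$. At fixed accuracy, a contractive deepESN that imitates $\mathcal N_L$ thus needs tower growth in its width, in the Lipschitz constant of its readout, or in $1/(1-\kappa)$. The target has only $19L$ units.

## 6 Conclusions

For layers with bounded weight norms and polynomial forgetting, the worst-case washout time of a stack is a tower with one exponential for each layer after the first. The lower bound holds for identical tanh layers of fixed width and spectral radius zero. Hence the sufficient condition of [5] can be weakened to the uniform ESP of each layer, but the resulting guarantee admits no bound of fixed exponential height in the depth, even when every layer forgets polynomially.

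The example relies on exact cancellations, on a critically tuned gain, and on inputs with long constant runs. We make no claim that randomly initialized reservoirs or i.i.d. inputs produce the same behavior. The height of the tower is exact, while the exponents $15$ and $16$ have not been optimized.

## A Proof of Lemma 2

(a) The identity

$$\tanh(b+s)+\tanh(b-s)=\frac{\sinh2b}{\cosh^2b+\sinh^2s}$$

gives $q_k(s)=\sinh^2s/(\sinh^2s+k)$. The claims on $q_2$ follow, since $\sinh^2s\ge s^2$. With $S=\sinh^2(\mu v)$, we obtain

$$\gamma(v)=\frac{18S}{(S+2)(S+8)},\qquad1-\gamma(v)=\frac{(S-4)^2}{(S+2)(S+8)}.$$

Finally, $S=0$ only at $v=0$, and $S=4$ at $v=1$.

(b) The endpoint values are immediate. Put $z=\tanh g$ and $z_1=\tanh1$. By concavity, $z/z_1\ge g$ and $z_1-z\ge(1-z_1^2)(1-g)$. The duplication formula gives

$$\beta(g)=60\,\frac z{z_1}\,\frac{(z_1-z)(z_1+z)}{1+z^2}\ge60\,\frac{z_1(1-z_1^2)}{1+z_1^2}\,g(1-g)\ge12g(1-g),$$

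because $z_1(1-z_1^2)/(1+z_1^2)=0.2024\ldots$ Hence $\alpha(g)\le(1-g)(1-12g)$, which is non-positive on $[1/2,1]$.

(c) Let $h=-\tanh''$. With $z=\tanh b$, we have

$$h(b)=2z(1-z^2),\quad h'(b)=2(1-z^2)(1-3z^2),\quad h''(b)=-8z(1-z^2)(2-3z^2).$$

Since $\tanh^2 0.6<1/3$, the function $h$ is concave and has positive derivative on $[0,0.6]$. Also $h(0)=0$. Thus $h(b)/b$ is non-increasing and $h'(b)\le h(b)/b$ on $(0,0.6]$.

Direct integration shows that

$$\Gamma(g,p,s)=\frac{c_*}{100}\int_0^g\!\int_{-s}^{s}h\Big(\frac{3+\xi+p+r}{10}\Big)\,dr\,d\xi,\tag{5}$$

and all arguments of $h$ lie in $[0.1,0.6]$. On that interval $0\le h'/10\le h$, which gives $0\le\partial_p\Gamma\le\Gamma$ for $s\ge0$. Oddness is clear from (5). Next,

$$\partial_s\Gamma=\frac{c_*}{100}\int_0^g\Big[h\Big(\frac{3+\xi+p+s}{10}\Big)+h\Big(\frac{3+\xi+p-s}{10}\Big)\Big]d\xi .$$

This is non-negative, and it is non-increasing in $|s|$ because $h$ is concave. This proves concavity for $s\ge0$. Since the integrand increases with $\xi$, we also have $\partial_s\Gamma\le gM(p)$, where

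$$M(p)=\partial_s\Gamma(1,p,0)=\frac{c_*}{50}\int_0^1h\Big(\frac{3+\xi+p}{10}\Big)d\xi,\qquad M(0)=1 .$$

Monotonicity of $h$ gives $M(p)\le1$ for $p\le0$. Monotonicity of $h(b)/b$ gives $M(p)\le1+p$ for $p\ge0$. Integrating in $s$ yields $|\Gamma|\le2g$.

(d) The derivative $M'$ is continuous and positive on $[0,1]$, so $M(p)\ge1+cp$ there. The function $\tanh\Gamma(1,p,s)$ is smooth, is odd in $s$, and has slope $M(p)$ at $s=0$. By Taylor's theorem it equals $M(p)s+O(s^3)$, uniformly in $p\in[0,1]$. □

## B Proof of Lemma 3

Let $\varphi(D)=2\tanh(D/2)$. This function is increasing and 1-Lipschitz, and $\varphi(D)\le D-c_1D^3$ on $[0,2]$ for some $c_1>0$. Since $\cosh a\cosh b\ge\cosh^2((a-b)/2)$, we have

$$|\tanh a-\tanh b|\le\varphi(|a-b|).$$

We use the following fact about sequences in $[0,2]$. For $\eta\ge0$,

$$D_{j+1}\le\varphi(D_j)+\eta\ \ (0\le j<k)\quad\Longrightarrow\quad D_k\le C(k^{-1/2}+\eta^{1/3}).\tag{6}$$

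To prove it, put $D_*=(2\eta/c_1)^{1/3}$. We may assume $D_*<2$. Then $\varphi(D_*)+\eta\le D_*$, so a sequence that enters $[0,D_*]$ stays there. While it remains above $D_*$, it satisfies $D_{j+1}\le D_j-c_1D_j^3/2$, and hence $D_{j+1}^{-2}\ge D_j^{-2}+c_1$. Thus $D_k\le\max\{D_*,(c_1k)^{-1/2}\}$.

Write $P_j=|p_j-p_j'|$ and $Y_j=|y_j-y_j'|$. Lemma 2(c) gives $|\partial_p\Gamma|\le|\Gamma|\le2g$, and therefore

$$|\Gamma(g_j,p_j,y_j)-\Gamma(g_j,p_j',y_j')|\le g_j\big(1+(p_j)_+\big)Y_j+2g_jP_j.\tag{7}$$

Call step $j$, from time $j$ to $j+1$, *open* if $g_j>1/2$ and *closed* otherwise.

**Step 1: the clock.** The map $\Gamma(g,0,\cdot)$ is 1-Lipschitz, so $P_{j+1}\le\varphi(P_j)$. By (6),

$$P_j\le Cj^{-1/2}.\tag{8}$$

**Step 2: long open runs.** We claim that

$$\text{if steps }j-2k,\dots,j-1\text{ are open, then }Y_j\le Ck^{-1/6}.\tag{9}$$

At an open step $l$ we have $\alpha(g_l)\le0$, so

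$$(p_{l+1})_+\le\tanh\big((p_l)_+\big)\le\varphi\big((p_l)_+\big).$$

By (6) and (8), both $(p_l)_+$ and $P_l$ are at most $Ck^{-1/2}$ for $j-k\le l\le j$. On the last $k$ steps of the run, (7) therefore gives $Y_{l+1}\le\varphi(Y_l)+Ck^{-1/2}$. Another application of (6) proves (9).

**Step 3: relative differences.** For $z,z'>0$, let $\ell(z,z')=|\log(z/z')|$. Set $\ell(0,0)=0$, and set $\ell=\infty$ if exactly one argument is zero. This is Thompson's metric on the half-line. On $[0,1]$ it satisfies $|z-z'|\le\ell(z,z')$. A non-negative, non-decreasing concave function $f$ on $[0,1]$ or $[0,\infty)$ does not increase $\ell$, because $f(z/\lambda)\ge f(z)/\lambda$ for $\lambda\ge1$.

Suppose that $y_j,y_j'\ge0$, and write $\ell_j=\ell(y_j,y_j')$. Both solutions then remain non-negative. The maps $s\mapsto\Gamma(g_j,p_j,s)$ and $z\mapsto\tanh(z+\beta(g_j)+d_j)$ do not increase $\ell$. Replacing $p_j$ by $p_j'$ moves $\Gamma$ by at most $P_j$ in this metric, since $0\le\partial_p\Gamma\le\Gamma$. Hence

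$$\ell_{j+1}\le\ell_j+P_j.\tag{10}$$

Now let step $j$ be closed, with $y_j$ and $y_j'$ of any sign. If $g_j=0$, then $y_{j+1}=y_{j+1}'\ge0$. Otherwise both pre-activations are at least $\beta(g_j)-2g_j\ge4g_j$, and by (7) they differ by at most $2g_j(Y_j+P_j)$. In either case,

$$y_{j+1},y_{j+1}'\ge0,\qquad\ell_{j+1}\le\tfrac12(Y_j+P_j).\tag{11}$$

**Step 4: conclusion.** It suffices to treat large $n$. Put $k=\lceil n^{2/5}\rceil$ and $m=\lceil\log n/\log 2\rceil$. The last $2km$ steps before time $n$ lie in $[n/2,n]$. By (8), they satisfy $P_j\le\eta:=Cn^{-1/2}$. Divide them into $m$ intervals of $2k$ steps.

Suppose first that every interval contains a closed step. After the first of these steps, (11) gives $\ell\le1+\eta$. Each later step adds at most $\eta$, by (10). At each later closed step, (11) and $Y_j\le\ell_j$ give $\ell_{j+1}\le\ell_j/2+\eta$. There are at least $m-1$ such steps, so

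$$Y_n\le\ell_n\le2^{1-m}+2km\eta .$$

Suppose instead that some interval is entirely open. Let $j$ be the first closed step after it, or let $j=n$ if there is none before time $n$. By (9), $Y_j\le Ck^{-1/6}$. If $j<n$, apply (11) at step $j$ and (10) afterwards. Whether or not $j<n$, we obtain

$$Y_n\le Ck^{-1/6}+2km\eta .$$

Finally, $2^{1-m}\le2/n$, $k^{-1/6}\le n^{-1/15}$, and $km\eta=O(n^{-1/10}\log n)$. Together with (8), these estimates prove the lemma. □

## C Proof of Lemma 4

(a) Let $f(s)=\tanh\Gamma(1,0,s)$. This function is increasing and positive on $(0,1]$, and $f(s)=s+O(s^3)$. Hence $f(s)^{-2}\le s^{-2}+C$ on $(0,1]$, and its iterates satisfy

$$f^j(s)\ge(s^{-2}+Cj)^{-1/2}.\tag{12}$$

Since $\alpha(1)=0$, we have $p_j=f^j(p_0)\ge0$. The function $\Gamma$ is non-decreasing in $p$ for $s\ge0$, and $d_j\ge0$. Thus $y_{j+1}\ge f(y_j)$, and (12) gives the claim.

(b) By (12), $p_j\ge c\varepsilon^{3/2}$ for all $j\le n(\varepsilon)$. If $\varepsilon_*$ is small enough, Lemma 2(d) gives an absolute constant $c_2>0$ such that, for $0\le s\le\varepsilon$,

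$$\tanh\Gamma(1,p_j,s)\ge s\big(1+c\varepsilon^{3/2}-C\varepsilon^2\big)\ge\lambda s,\qquad\lambda=\exp(c_2\varepsilon^{3/2}).$$

Monotonicity in $s$ gives $y_{j+1}\ge\lambda\min(y_j,\varepsilon)$. By induction,

$$y_n\ge\min(\lambda^ny_0,\lambda\varepsilon).$$

After decreasing $\varepsilon_*$ if necessary, $\lambda^ny_0\ge\exp(c_2\varepsilon^{-3/2}-3/\varepsilon)\ge1$. Hence $y_n>\varepsilon$. □
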